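# A short consistency proof for norm-preserving Fisher–Rao registration under pointwise independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a template from warped observations is a basic task in functional data analysis. Cleveland, Wu, and Srivastava (2016) gave a consistency theorem for norm-preserving Fisher–Rao registration. In their model the scalings are positive and i.i.d., the mean of the inverse warpings tends to the identity, and the additive noise is independent across time points and is integrated in mean square. We give a shorter, self-contained proof. One sum-of-squares identity yields the Karcher mean and all the optimal warpings together, and so gives the estimator in closed form. We use a weak integral that extends the mean-square one; the result is not about pathwise integration of the noise. The Lipschitz assumption is removed: the signal may be any square-integrable function that vanishes on no interval.

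**Keywords:** registration; time warping; Karcher mean; signal estimation; consistency

**AMS Subject Classifications:** 62G05; 62G20

## 1. Introduction

Functional observations often show the same features at different times, and averaging them without registration blurs those features (Ramsay and Silverman 2005). In the Fisher–Rao framework, a warping $\gamma$ of $[0,1]$ acts on a function $q$ by $(q,\gamma)=(q\circ\gamma)\sqrt{\dot\gamma}$. This action preserves the $\mathbb L^2$ norm, so orbits can be compared and averaged. The resulting estimator is consistent under random warping, scaling and constant vertical shifts (Kurtek, Srivastava, and Wu 2011; Srivastava, Wu, Kurtek, Klassen, and Marron 2011).

Cleveland, Wu, and Srivastava (2016), hereafter CWS, treated noise that varies in time. Their model is

$$q_i=(c_iq+e_i,\gamma_i),\qquad i=1,\dots,n, \tag{1}$$

with signal $q$, scalings $c_i>0$, warpings $\gamma_i$, and noise processes $e_i$ whose values at different times are independent. Their main result, Theorem 3.2, concerns a Lipschitz signal that is nonzero almost everywhere. It states that the average of the aligned observations converges to $E(c_1)q$, provided the Karcher mean of the $\gamma_i^{-1}$ converges to the identity.

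The meaning of the noise matters here. Devilliers, Allassonnière, Trouvé, and Pennec (2017) showed that such estimators are typically inconsistent under Hilbert-space-valued noise, and they questioned the measurability of the noise in (1). The appendix of CWS defines integrals of the noise as mean-square limits. We follow that interpretation and make it precise with the Pettis integral, as Uhlig (1996) did for a continuum of uncorrelated variables.

The proof in CWS rests on seven auxiliary results. It shows that an optimal warping is unaffected by scaling and noise, first in one argument and then in both. It then solves the mean problem and the alignment problem separately. Our goal is to avoid these steps. We minimise over the template and all the warpings at once, and write the cost in terms of pairs of *distinct* observations. Their noises are orthogonal under any warpings, so the cost is a constant plus a sum of squares, and its minimisers can be read off.

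The pairwise form of the cost is classical in generalised Procrustes analysis (Gower 1975). Mixon, Needham, and Willey (2026) treat the related general fact that Fréchet means in orbit spaces are easy to compute for pairwise aligned data. Our contribution is the exact form (5) that the cost takes in model (1), and the short proof it gives.

Section 2 sets up the space and the estimator, Section 3 proves consistency, and Section 4 compares the two proofs. The appendix contains the only lemma we use. It also settles uniqueness of the mean orbit, which the consistency proof does not need.

## 2. Methods

### 2.1. Representation space and elastic distance

Let $\Gamma$ be the group of differentiable maps $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$, $\gamma(1)=1$ and $0<\dot\gamma<\infty$. Its identity is $\gamma_{id}$. These maps are monotone and everywhere differentiable, hence absolutely continuous, so the substitution rule applies. The chain rule gives $((u,\alpha),\beta)=(u,\alpha\circ\beta)$.

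In (1), $q\in\mathbb L^2$, $\gamma_i\in\Gamma$, and the $c_i>0$ are i.i.d. with finite mean. The variables $e_i(t)$, for $i\ge1$ and $t\in[0,1]$, are independent with mean $0$ and variance $\sigma^2<\infty$. As in CWS, the $c_i$ and $\gamma_i$ are held at their realised values when the noise is integrated. The observations then lie in the linear span $V$ of $\mathbb L^2$ and the processes $(e_i,\gamma)$, $i\ge1$, $\gamma\in\Gamma$. This space is closed under warping.

For a process $Z$, we define $\int_0^1Z(t)\,dt$ to be the integrable random variable $I$ such that

$$E(YI)=\int_0^1E\big(YZ(t)\big)\,dt\quad\text{for every bounded random variable }Y. \tag{2}$$

There is at most one such $I$, up to null sets. Whenever the mean-square Riemann integral used by CWS exists, it satisfies (2): multiply the Riemann sums by $Y$ and take expectations. The pathwise integral satisfies (2) whenever Fubini's theorem applies.

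Put $\langle u,v\rangle=\int_0^1u(t)v(t)\,dt$ for $u,v\in V$. By Lemma A.1, this integral exists and equals the constant $\int_0^1E(u(t)v(t))\,dt$. We always use this constant version, so no exceptional sets depending on the warpings arise. After identifying elements at distance zero, we obtain an inner product on $V$ that extends the one on $\mathbb L^2$. Substitution and independence give

$$\langle(u,\gamma),(v,\gamma)\rangle=\langle u,v\rangle, \tag{3}$$

$$\langle f,(e_i,\alpha)\rangle=0,\qquad \langle(e_i,\alpha),(e_j,\beta)\rangle=0\ \ (i\ne j),\qquad \|e_i\|^2=\sigma^2, \tag{4}$$

for all $f\in\mathbb L^2$ and $\alpha,\beta,\gamma\in\Gamma$. The values in (4) agree with those used by CWS.

The orbit $[u]$ is the closure of $\{(u,\gamma):\gamma\in\Gamma\}$ in $V$. The elastic distance between orbits and the Fisher–Rao distance between warpings are

$$d([u],[v])=\inf_{\gamma\in\Gamma}\|u-(v,\gamma)\|,\qquad d_{FR}(\alpha,\beta)=\cos^{-1}\langle(1,\alpha),(1,\beta)\rangle .$$

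For either distance, a *Karcher mean* of finitely many points is a global minimiser of the sum of squared distances to them.

### 2.2. Estimation method

Call $\beta_1,\dots,\beta_n\in\Gamma$ *optimal for* $h\in V$ if each $\beta_i$ minimises $\|(q_i,\beta)-h\|$ over $\beta\in\Gamma$. A *centre* of an orbit is an element that has optimal warpings with Karcher mean $\gamma_{id}$ (Srivastava et al. 2011). As in the theory of CWS, all minimisations are exact.

**Estimation Algorithm** (CWS).

1. Find a Karcher mean $[\mu]_n$ of $[q_1],\dots,[q_n]$.
2. Find its centre $\mu_n$.
3. Take warpings $\gamma_i^*$ that are optimal for $\mu_n$, and set $\tilde q_i=(q_i,\gamma_i^*)$.
4. Estimate $q$ by $\hat q=\frac1n\sum_i\tilde q_i\big/E(c_1)$.

## 3. Consistency theory on signal estimation

Write $x_i=c_iq+e_i$ and $\bar x=\bar cq+\bar e$, where bars denote averages over $i\le n$. We use one condition on the signal:

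**(N)** There is no interval of positive length on which $q=0$ almost everywhere.

This is weaker than the assumption of CWS that $q\neq0$ almost everywhere. It says that $F(t)=\int_0^tq(s)^2\,ds$ is strictly increasing.

### 3.1. Estimation in the quotient space

**Theorem 3.1.** *In the setting of Section 2, the following hold.*

*(a) The orbit $[\bar x]$ is a Karcher mean of $[q_1],\dots,[q_n]$.*

*(b) Assume (N), and let $[h]$ be any Karcher mean. Then $\beta_1,\dots,\beta_n$ are optimal for $h$ if and only if, for some $\alpha\in\Gamma$,*

$$h=(\bar x,\alpha)\quad\text{and}\quad\beta_i=\gamma_i^{-1}\circ\alpha\ \text{ for all }i.$$

*Moreover, $h$ determines $\alpha$.*

*Proof.* Take any $h\in V$ and $\beta_i\in\Gamma$. Put $\alpha_i=\gamma_i\circ\beta_i$ and $y_i=(q_i,\beta_i)=(x_i,\alpha_i)$. In any inner product space,

$$\sum_i\|y_i-h\|^2=n\|\bar y-h\|^2+\frac1n\sum_{i<j}\|y_i-y_j\|^2 .$$

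For $i\ne j$, Equations (3) and (4) give

$$\|y_i-y_j\|^2=2\sigma^2+(c_i-c_j)^2\|q\|^2+c_ic_j\|(q,\alpha_i)-(q,\alpha_j)\|^2 .$$

Hence, with a constant $C$ that depends on neither $h$ nor the $\beta_i$,

$$\sum_i\|(q_i,\beta_i)-h\|^2=C+n\|\bar y-h\|^2+\frac1n\sum_{i<j}c_ic_j\|(q,\alpha_i)-(q,\alpha_j)\|^2. \tag{5}$$

The infimum of the left side over the $\beta_i$ is $\sum_id^2([h],[q_i])$. It is at least $C$. It equals $C$ for $h=\bar x$, as we see by taking every $\alpha_i=\gamma_{id}$. This proves (a).

Now let $[h]$ be a Karcher mean. The $\beta_i$ are optimal for $h$ exactly when (5) equals $C$, that is, when $h=\bar y$ and all the $(q,\alpha_i)$ coincide. Under (N), the function $(q,\alpha)$ determines $\alpha$, because $\int_0^t(q,\alpha)^2=F(\alpha(t))$. The condition is therefore that the $\alpha_i$ have a common value $\alpha$ and $h=(\bar x,\alpha)$. Finally, the orthogonal projection of this $h$ onto $\mathbb L^2$ is $\bar c\,(q,\alpha)$, which determines $\alpha$. ∎

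### 3.2. Estimation of underlying signal

**Theorem 3.2.** *In the setting of Section 2, let $q\in\mathbb L^2$ satisfy (N). Suppose that, almost surely, the Karcher mean $\hat\gamma_n$ of $\gamma_1^{-1},\dots,\gamma_n^{-1}$ is well defined and $d_{FR}(\hat\gamma_n,\gamma_{id})\to0$. Let $[\mu]_n=[\bar x]$, and let $\mu=(\bar x,\gamma_0)$ for any $\gamma_0\in\Gamma$.*

*(a) The optimal warpings $\tilde\gamma_i$ for $\mu$ exist and are unique, and they have a unique Karcher mean $\bar\gamma_n$. The orbit $[\mu]_n$ has the unique centre $\mu_n=(\mu,\bar\gamma_n^{-1})$.*

*(b) The optimal warpings $\gamma_i^*$ for $\mu_n$ are unique, and $\tilde q_i=(q_i,\gamma_i^*)$ satisfy*

$$\Big\|\frac1n\sum_{i=1}^n\tilde q_i-E(c_1)q\Big\|\longrightarrow0\quad\text{a.s.}$$

*Proof.* (a) By Theorem 3.1, the elements of $[\bar x]$ that have optimal warpings are exactly the $(\bar x,\alpha)$, and those warpings are uniquely $\gamma_i^{-1}\circ\alpha$. By (3), right composition with $\alpha$ is a bijection of $\Gamma$ that preserves $d_{FR}$. These warpings therefore have Karcher mean $\hat\gamma_n\circ\alpha$, which is $\gamma_{id}$ exactly when $\alpha=\hat\gamma_n^{-1}$. Taking $\alpha=\gamma_0$ gives $\bar\gamma_n=\hat\gamma_n\circ\gamma_0$. So the unique centre is

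$$\mu_n=(\bar x,\hat\gamma_n^{-1})=(\mu,\bar\gamma_n^{-1}).$$

(b) We have $\gamma_i^*=\gamma_i^{-1}\circ\hat\gamma_n^{-1}$, so $\tilde q_i=(x_i,\hat\gamma_n^{-1})$, and the average of the $\tilde q_i$ is $\mu_n$ itself. Warping the error by $\hat\gamma_n$ and using (3) and (4), we get

$$\Big\|\frac1n\sum_i\tilde q_i-E(c_1)q\Big\|^2=\big\|\bar cq-E(c_1)(q,\hat\gamma_n)\big\|^2+\frac{\sigma^2}{n}. \tag{6}$$

The strong law gives $\bar c\to E(c_1)$ a.s., so it remains to show that $(q,\hat\gamma_n)\to q$.

Put $\psi_n=(1,\hat\gamma_n)$ and $\delta_n=\|\psi_n-1\|$. A chord is no longer than its arc, so $\delta_n\le d_{FR}(\hat\gamma_n,\gamma_{id})\to0$. By the Cauchy–Schwarz inequality, $|\hat\gamma_n(t)-t|\le\int_0^1|\psi_n^2-1|\le2\delta_n$ for all $t$. For any continuous $f$, Equation (3) and the triangle inequality give

$$\|(q,\hat\gamma_n)-q\|\le2\|q-f\|+\|f\|_\infty\,\delta_n+\|f\circ\hat\gamma_n-f\|_\infty .$$

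The last two terms tend to zero, since $\delta_n\to0$ and $f$ is uniformly continuous. The first can be made arbitrarily small, since continuous functions are dense in $\mathbb L^2$. ∎

## 4. Discussion and conclusion

Theorem 3.2 gives both conclusions of Theorem 3.2 of CWS, for every noise level and under weaker conditions on $q$. Identity (5) replaces their chain of invariance results for optimal warpings and their limiting argument for the Karcher mean. It also avoids aligning $x_i$ directly with $\bar x$, a step complicated by the fact that $\langle e_i,\bar e\rangle=\sigma^2/n$ need not vanish. In the exact error formula (6), both $\gamma_0$ and the inversion of warpings have disappeared.

Three short ingredients are taken from CWS and were reproved above: the use of $F$, the equivariance of the mean of warpings, and the Cauchy–Schwarz bound on a warping (their Corollary A.5 and Lemmas A.6 and A.7). The final density argument is the standard one for continuity of the warping action; compare Bruveris (2016, Proposition 7).

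Finally, reading the noise integrals pathwise would not give a stronger theorem. Suppose first that $e_i$ is jointly measurable in time and outcome. Then (2) is the pathwise integral, so this case is already covered. It is also degenerate: applying (4) to a countable dense set of $f$ gives $e_i=0$ in $\mathbb L^2$ a.s., and hence $\sigma=0$. This explains why there is no conflict with Devilliers et al. (2017).

Without joint measurability, the pathwise statement is false, by an outer-measure construction going back to Doob (1937); see also Judd (1985). Give the array $(e_i(t))$ the product $N(0,\sigma^2)$ law with $\sigma>0$. Let $\Omega_0$ be the set of arrays with $e_i(t)=q(t)$ for all but countably many $(i,t)$. Every event depends on countably many coordinates, so every nonempty event meets $\Omega_0$. The law therefore restricts to $\Omega_0$ with the same finite-dimensional distributions. On $\Omega_0$, every path $e_i$ equals $q$ in $\mathbb L^2$. With $c_i=1$ and $\gamma_i=\gamma_{id}$, the pathwise estimator is $2q$ for every $n$.

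The theorem thus concerns the idealised continuous-time noise of CWS. We make no claim about data on a fixed finite grid.

## Appendix. The noise integral and uniqueness of the mean orbit

The following lemma is a form of the law of large numbers for a continuum of variables (compare Uhlig 1996; Hammond and Sun 2006).

**Lemma A.1.** *For $u,v\in V$, the integral $\int_0^1u(t)v(t)\,dt$ exists in the sense of (2) and equals $\int_0^1E(u(t)v(t))\,dt$.*

*Proof.* Put $Z=uv$. The function $EZ(t)$ is integrable, since it is a linear combination of products of two $\mathbb L^2$ functions and of functions $\sigma^2\mathbf 1_{\{\alpha=\beta\}}(\dot\alpha\dot\beta)^{1/2}$.

Let $Y$ be bounded. Replacing $Y$ by its conditional expectation given all the noise changes neither $EY$ nor $E(YZ(t))$. We may therefore assume that $Y$ is a function of the $e_i(s)$ with $s$ in some countable set $D$. The variable $Z(t)$ involves the noise only at the times $\gamma(t)$, for a fixed finite set of warpings $\gamma$. Warpings are injective, so these times avoid $D$ for all but countably many $t$. For such $t$, $Z(t)$ is independent of $Y$. Thus $\int_0^1E(YZ(t))\,dt=EY\int_0^1EZ(t)\,dt$, which is (2). ∎

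Theorem 3.1 of CWS also asserts that the mean orbit is unique. We prove this under (N), and hence under the hypotheses of their consistency theorem. They state uniqueness with no condition on $q$, but in $V$ a condition is necessary.

**Proposition A.2.** *If $\sigma=0$ or (N) holds, then $[\bar x]$ is the only Karcher mean of $[q_1],\dots,[q_n]$. If $\sigma>0$, $n\ge2$ and (N) fails, then there is another.*

*Proof.* Let $\lambda$ denote Lebesgue measure. Since $\dot\alpha=\dot\beta$ almost everywhere on $\{\alpha=\beta\}$, Lemma A.1 and substitution give

$$\|(e_i,\alpha)-(e_i,\beta)\|^2=\sigma^2\int_{\{\alpha\ne\beta\}}(\dot\alpha+\dot\beta)\,dt=2\sigma^2\lambda\{\alpha^{-1}\ne\beta^{-1}\}. \tag{A1}$$

Let $[h]$ be a Karcher mean, and choose warpings $\alpha_i^k$ along which (5) tends to $C$ as $k\to\infty$. Then $\bar y^k\to h$ and $(q,\alpha_i^k)-(q,\alpha_1^k)\to0$. It suffices to show that $(e_i,\alpha_i^k)-(e_i,\alpha_1^k)\to0$ for each $i$, since then $(\bar x,\alpha_1^k)\to h$ and $[h]=[\bar x]$. This is trivial if $\sigma=0$, so assume $\sigma>0$ and (N).

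By (4), each orthogonal component of $\bar y^k$ is Cauchy. Hence each sequence $(e_i,\alpha_i^k)$ is Cauchy, and the $(q,\alpha_i^k)$ have a common limit $p\in\mathbb L^2$. It follows that $F(\alpha_i^k(t))\to P(t)=\int_0^tp^2$. Put $g_i^k=(\alpha_i^k)^{-1}$. By dominated convergence,

$$g_i^k(s)=\lambda\{F\circ\alpha_i^k<F(s)\}\longrightarrow g(s):=\lambda\{P<F(s)\}$$

whenever $\lambda\{P=F(s)\}=0$, which excludes only countably many $s$. Fatou's lemma gives

$$\lambda\{g_i^k\ne g\}\le\liminf_{l\to\infty}\lambda\{g_i^k\ne g_i^l\}.$$

The right side tends to zero as $k\to\infty$, by (A1) and the Cauchy property. Since $g$ does not depend on $i$, we get $\lambda\{g_i^k\ne g_1^k\}\to0$. Equation (A1) now gives the required convergence.

For the second claim, let $q$ vanish almost everywhere on an interval. Choose $\alpha\ne\gamma_{id}$ in $\Gamma$ equal to the identity outside that interval, so that $(q,\alpha)=q$. Put $h=\bar x+\frac1n\big((e_1,\alpha)-e_1\big)$. Taking $\alpha_1=\alpha$ and all other $\alpha_i=\gamma_{id}$ in (5) shows that $[h]$ is a Karcher mean. For every $\beta\in\Gamma$, Equations (4) and (A1) give

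$$n^2\|h-(\bar x,\beta)\|^2\ge\|(e_1,\alpha)-(e_1,\beta)\|^2+\|e_2-(e_2,\beta)\|^2\ge2\sigma^2\lambda\{\alpha^{-1}\ne\gamma_{id}\}>0 .$$

The lower bound does not depend on $\beta$, so $[h]\ne[\bar x]$. ∎
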